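# THE EXACT MINIMAX RISK OVER RIDGE SPACES

Claude

*Autonomous unpublished manuscript*

Candès (2003) determined the minimax mean squared error over balls of the ridge spaces $R^s_{p,q}$ up to a logarithmic factor. This article replaces that factor by $1+o(1)$, for the same range of indices. The normalized minimax risk converges to the value of a filtering problem for stationary random fields whose spectra lie in cones over the hyperplane sections of the domain. A single estimator attains the limit on all the balls. For $p=q$ the dependence on the domain is given by an integral over its sections, which in the plane is a chord power integral. The same asymptotics are proved for pixel data.

*Key words and phrases.* Ridgelets, Radon transform, exact minimax constant, sharp adaptation, stationary random fields, integral geometry.

**1. Introduction.** Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex body. A function $f$ vanishing outside $\Omega$ is observed in white noise,

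$$Y(dx)=f(x)\,dx+\varepsilon W(dx),\qquad x\in\Omega,\tag{1.1}$$

and an estimator $\hat f$ is judged by $E\|\hat f-f\|_2^2$. We are interested in functions that are smooth in the sense suited to superpositions of ridge functions.

1.1. *Ridge spaces.* Following Candès (1998, 2003), put

$$\mathcal R_f(a,u,b)=a^{-1/2}\int f(x)\,\psi\Big(\frac{u\cdot x-b}{a}\Big)dx,\qquad
\|f\|_{R^s_{p,q}}=\Big\|\,a^{-s-d/2}\|\mathcal R_f(a,\cdot,\cdot)\|_{L_p(du\,db)}\Big\|_{L_q(da/a)},$$

where $du$ is surface measure on the unit sphere. Throughout,

$$1\le p,q\le\infty,\qquad s':=s-d(1/p-1/2)_+>0,\tag{1.2}$$

and $\psi\neq0$ is a real Schwartz function with $n_0>s+(d-1)/2$ vanishing moments. Let $\mathcal F(\Omega,C)$ be the set of integrable $f$ that vanish outside $\Omega$ and have $\|f\|_{R^s_{p,q}}\le C$. Let $\mathcal M_\varepsilon(\Omega,C)$ be its minimax risk. For the unit cube, Theorem 5.1 of Candès (2003) states that

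$$c_1\,\varepsilon^{4s/(2s+d)}\le\mathcal M_\varepsilon(\Omega,C)\le c_2\log(1/\varepsilon)\,\varepsilon^{4s/(2s+d)},\tag{1.3}$$

and that ridgelet thresholding achieves the upper bound.

Much of the later work concerns variation spaces of shallow networks, which are close relatives of the case $p=1$. Parhi and Nowak (2023) found minimax rates for them up to logarithms, and Siegel and Xu (2024) found the order of their metric entropy; see also Li, Liu and Shi (2026). He and Tian (2026) showed that comparing Radon-domain $L_p$ spaces with Sobolev spaces costs exactly $(d-1)|1/p-1/2|$ derivatives. These results concern orders of magnitude.

1.2. *Sharp constants.* Pinsker (1980) found the exact asymptotic risk over ellipsoids, and Efromovich and Pinsker (1984) attained it adaptively. For Besov bodies, the corresponding results are due to Donoho and Johnstone (1998) and Zhang (2005). In each case the constraint bears on the sizes of the coefficients in an orthonormal basis, and the problem separates into scalar problems. The ridge norm is defined through a redundant, nonlocal transform, and passing to an equivalent norm changes the constant.

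1.3. *Problems.* Three questions arise from (1.3).

1. Does $\varepsilon^{-4s/(2s+d)}\mathcal M_\varepsilon$ converge, and how does the limit depend on $\Omega$?
2. Can the limit be attained without knowing $s,p,q,C$?
3. What happens for pixel data? Section 8.2 of Candès (2003) anticipates a discrete version of (1.3) but leaves it unproved.

To our knowledge, the first two have been answered only for the ellipsoid $p=q=2$.

1.4. *Overview.* Our main result, Theorem 4.1, is that

$$\mathcal M_\varepsilon(\Omega,C)=(K+o(1))\,C^{2d/(2s+d)}\varepsilon^{4s/(2s+d)}$$

with $K\in(0,\infty)$ given by (4.1), and that one estimator attains this risk for all $s,p,q,C,\psi$. Sections 2 and 3 prepare the tools and the estimator. Section 5 studies the dependence on $\Omega$. For example, when $d=2$ and $p=q$,

$$K=\kappa_0\Big(\int_{\text{lines }H}|\Omega\cap H|^{\nu}\,dH\Big)^{1-\theta},\qquad \nu=\frac{s}{s+1-2/p},\quad\theta=\frac{2}{p(s+1)},$$

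with $\kappa_0$ independent of $\Omega$. Section 6 treats pixel data. Two analytic lemmas are proved in the Appendix.

Several ideas are borrowed. We describe an oscillating sequence by the law of its local patterns, as in Alberti and Müller (2001). Competing with the best sliding-window rule for an individual signal is the principle of universal denoising [Weissman et al. (2005), Sivaramakrishnan and Weissman (2008)]. Our cones are a local form of the "bow tie" spectrum known in tomography [Rattey and Lindgren (1981)].

**2. Ridgelets in the Radon domain.** The problem is translation invariant, so we assume that $0$ is interior to $\Omega$, and we fix $R$ with $\Omega\subset\{|x|<R\}$. The letter $c$ denotes positive constants that may depend on the fixed parameters, but not on $f$ or $\varepsilon$. The *spectrum* of a function is the support of its Fourier transform.

2.1. *An isometry.* Let $v\mapsto u(v)$ be an area-preserving diffeomorphism of an open ball $V\subset\mathbb R^{d-1}$ onto an open hemisphere, smooth on a neighborhood of $\bar V$. The inverse of Lambert's azimuthal projection is such a map. Put

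$$Z=V\times\mathbb R,\qquad Z_0=V\times(-R,R).$$

A point $z=(v,b)\in Z$ labels the hyperplane $H_z=\{x:u(v)\cdot x=b\}$. Write $J(v)x=\nabla_v(u(v)\cdot x)$. The linear map $x\mapsto(J(v)x,u(v)\cdot x)$ has determinant $\pm1$, and it and its inverse are bounded uniformly in $v$. Thus

$$S_z=J(v)(\Omega\cap H_z)\subset\mathbb R^{d-1}$$

is an affine copy of the section $\Omega\cap H_z$, with the same volume.

Define $Tf$ on $Z$ by requiring its Fourier transform in $b$ to be $|\tau/2\pi|^{(d-1)/2}\hat f(\tau u(v))$. By Plancherel's formula in polar coordinates, $T:L_2(\mathbb R^d)\to L_2(Z)$ is unitary. We write $m(D)$ for the Fourier multiplier $m$ acting in the last variable. For real, even $m\in C_c^\infty(\mathbb R\setminus\{0\})$,

$$m(hD)Tf(z)=h^{-(d+1)/2}\int f(x)\,k_m\Big(\frac{b-u(v)\cdot x}{h}\Big)dx,\qquad \hat k_m(\tau)=|\tau/2\pi|^{(d-1)/2}m(\tau).\tag{2.1}$$

These are ridgelet coefficients at scale $h$. They also make sense for $f\in L_1$.

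Let $\hat\varphi(\tau)=|2\pi/\tau|^{(d-1)/2}\hat\psi(-\tau)$ and $\Psi_a=(\hat\varphi(aD),\hat\varphi(-aD))$. The two components of $\Psi_aTf(z)$ are $a^{-d/2}\mathcal R_f(a,\pm u(v),\pm b)$. Giving $\mathbb R^2$ the $\ell_p$ norm, we obtain the identity

$$\|f\|_{R^s_{p,q}}=N(Tf),\qquad N(g):=\big\|\,a^{-s}\|\Psi_ag\|_{L_p(Z)}\big\|_{L_q(da/a)}.\tag{2.2}$$

2.2. *Cutting in frequency.* Fix a smooth, even $\beta\ge0$ supported in $\{1/2\le|\tau|\le2\}$, with $\sum_{j\in\mathbb Z}\beta(2^{-j}\tau)=1$ for $\tau\ne0$. Fix also $m_*\in C_c^\infty(-2,2)$ with $0\le m_*\le1$ and $m_*=1$ on $[-1,1]$. Put

$$g_j=\beta(2^{-j}D)g,\qquad m_L(\tau)=m_*(L^{-1}\log_2|\tau|)\quad(L=1,2,\dots),\qquad\bar p=\min(p,2).$$

LEMMA 2.1. (i) *For $g\in L_2(Z)$, $N(g)\asymp\|(2^{js}\|g_j\|_p)_{j\in\mathbb Z}\|_{\ell_q}$.*

(ii) *$N(m_L(hD)g)\le(1+c_0/L)N(g)$, with $c_0$ independent of $h,L,g$.*

(iii) *$\mathcal F(\Omega,C)$ is bounded in the Sobolev space $H^\gamma$ for every $\gamma<s'$. For $f\in\mathcal F(\Omega,C)$, $g=Tf$ and $j\ge0$,*

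$$\|g_j\|_{\bar p}\le c2^{-js},\qquad\|g_j\|_2\le c2^{-js'}.$$

2.3. *Localization.* Near $z$, a point $x\in H_z$ contributes to $Tf$ oscillations in the direction $(-J(v)x,1)$. To quantify this, fix $m$ as in (2.1) and set

$$\rho(x,z,\xi)=|u(v)\cdot x-b|+\min_{\tau\in\operatorname{supp}m}|\xi-\tau(-J(v)x,1)|,\qquad\|X\|_*=\int\frac{|X(w)|\,dw}{(1+|w|)^{d+1}}.$$

LEMMA 2.2. *Fix $\chi\in C_c^\infty(\mathbb R^d)$ and $B,\delta>0$. Let $X$ be continuous on $\mathbb R^d$, with $\|X\|_*<\infty$ and spectrum $\Sigma\subset\{|\xi|\le B\}$. Put*

$$e(z)=\chi\big((z-z_0)/\sqrt h\big)\,X\big((z-z_0)/h\big),$$

*where $z_0$ and the support of the first factor lie in $Z_0$. For all $n$ and $\alpha$, the following hold for small $h$, uniformly in $X,z_0,x$.*

(i) *If $\rho(x,z_0,\xi)\ge\delta$ for all $\xi\in\Sigma$, then $|\partial^\alpha T^*m(hD)e(x)|\le ch^n(1+|x|)^{-n}\|X\|_*$.*

(ii) *If $m=1$ within distance $\delta$ of $\{\xi_d:\xi\in\Sigma\}$, then $\|m(hD)e-e\|_2\le ch^n\|X\|_*$.*

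**3. Shrinkage with noisy data.**

3.1. *Candidates.* Let $0<h\le1$ and $r=\varepsilon h^{-d/2}$. Extend $Y$ by zero outside $\Omega$. For a bounded, even, compactly supported $\mu$, the field $\mu(hD)TY$ has mean $\mu(hD)Tf$ and integrated variance

$$r^2|\Omega|(2\pi)^{-d}\int_{\mathbb R^d}\mu(|\xi|)^2\,d\xi.\tag{3.1}$$

Write $1=m_L^-+m_L+m_L^+$, with $m_L^-$ supported in $\{|\tau|\le2^{-L}\}$ and $m_L^+$ in $\{|\tau|\ge2^L\}$. Define

$$U=r^{-1}m_L(hD)TY,\qquad U_j=m_L^+(hD)\beta(2^{-j}hD)TY,\qquad\sigma_j^2(z)=\operatorname{Var}U_j(z),$$

and set $U=0$ outside $Z$.

Enumerate $\mathbb Q^d$ as $w_1,w_2,\dots$. For each $M$, choose a countable, uniformly dense subset of $C_c^1(Z_0\times\mathbb R^M)$ containing $0$, and arrange all these functions in one list. For $F$ in the list, put

$$\begin{aligned}\hat g(z)={}&m_L^-(hD)TY(z)+r\big\{U(z)+F\big(z,U(z+hw_1),\dots,U(z+hw_M)\big)\big\}\\&+\sum_{L\le j\le\log^2(1/\varepsilon)}\eta_{\rm S}\big(U_j(z),\,j\sigma_j(z)\big),\end{aligned}\tag{3.2}$$

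where $\eta_{\rm S}(y,\lambda)=\operatorname{sgn}(y)(|y|-\lambda)_+$. The candidate estimator is $\hat f_{h,L,F}=\mathbb 1_\Omega T^*\hat g$.

The middle term of (3.2) corrects each ridgelet coefficient using its neighbors in direction and position. It is the term that determines the constant.

3.2. *The extreme scales.* The other two terms are handled by the usual argument for level-dependent thresholds; compare Delyon and Juditsky (1996).

LEMMA 3.1. *Let $\varepsilon\to0$ and $Ch^s/r\to1$. The first and third terms of (3.2) together estimate $(1-m_L(hD))Tf$ with root mean squared error at most $(\delta_L+o(1))r$, uniformly over $\mathcal F(\Omega,C)$. Here $\delta_L<\infty$, and $\delta_L\to0$ as $L\to\infty$.*

PROOF. By (3.1), the first term has mean squared error at most $cr^22^{-Ld}$. Soft thresholding a $N(\mu,\sigma^2)$ variable at $j\sigma$ has risk at most $\sigma^2e^{-j^2/2}+\min\{\mu^2,(1+j^2)\sigma^2\}$ [Donoho and Johnstone (1994)]. The minimum is at most $|\mu|^{\bar p}(2j^2\sigma^2)^{1-\bar p/2}$.

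By (2.1) and (3.1), both $\sup\sigma_j^2$ and $\int\sigma_j^2$ are at most $cr^22^{jd}$. Lemma 2.1(iii) and the multiplier bound (A.1) give $\|EU_j\|_{\bar p}\le cr2^{-js}$. So level $j$ has mean squared error at most

$$cr^2\big(2^{jd}e^{-j^2/2}+j^22^{-j\bar ps'}\big),$$

with $c$ independent of $L$. Sum the square roots over $j\ge L$. The omitted levels have total norm at most $c2^{-s'\log^2(1/\varepsilon)}=o(r)$. □

3.3. *Choosing a candidate.* We use a simple case of penalized selection [Birgé and Massart (2001)].

LEMMA 3.2. *In the model (1.1), let $(f_i)$ be a fixed finite family in $L_2(\Omega)$, let $\sum e^{-\lambda_i}\le1$, and let $0<t<1$. If $\hat\imath$ minimizes $\|f_i\|_2^2-2\langle f_i,Y\rangle+4\varepsilon^2\lambda_i/t$, then*

$$(1-t)E\|f_{\hat\imath}-f\|_2^2\le\min_i\big\{\|f_i-f\|_2^2+4\varepsilon^2(\lambda_i+1)/t\big\}.$$

PROOF. Write $d_i=\|f_i-f\|_2$ and $\langle f_i-f,W\rangle=d_i\gamma_i$, with $\gamma_i$ standard normal. Up to a term independent of $i$, the criterion equals

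$$d_i^2-2\varepsilon d_i\gamma_i+4\varepsilon^2\lambda_i/t\ \ge\ (1-t)d_i^2-\varepsilon^2(\gamma_i^2-4\lambda_i)/t.$$

Compare its values at $\hat\imath$ and at a fixed $i$, and take expectations. By Jensen's inequality, $E\max_i(\gamma_i^2-4\lambda_i)\le4\log\sum_ie^{-\lambda_i}Ee^{\gamma_i^2/4}\le4$. □

Now take $t=1/\log(1/\varepsilon)$ and split the sample as in Nemirovski (2000). With an auxiliary white noise $W'$, the observations

$$Y^{(1)}=Y+t\varepsilon W',\qquad Y^{(2)}=Y-t^{-1}\varepsilon W'$$

are independent, with noise levels $\varepsilon_1=\varepsilon\sqrt{1+t^2}$ and $\varepsilon\sqrt{1+t^{-2}}$. From $Y^{(1)}$, compute all candidates for which $1/h$, $L$ and the rank of $F$ in the list are positive integers at most $1/\varepsilon$. Select one using $Y^{(2)}$, with $\lambda_i=3\log(1/\varepsilon)$, and average the result over $W'$. This defines an estimator $\hat f^*$ that requires knowledge only of $\varepsilon$ and $\Omega$. Lemma 3.2 and Jensen's inequality give

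$$E\|\hat f^*-f\|_2^2\le(1-t)^{-1}\min_{h,L,F}E\|\hat f_{h,L,F}(Y^{(1)})-f\|_2^2+c\,\varepsilon^2\log^4(1/\varepsilon).\tag{3.3}$$

**4. An exact minimax theorem.**

4.1. *The limiting problem.* A *stationary field* is a random continuous function $X:\mathbb R^d\to\mathbb R$ with translation invariant law and $E|X(0)|<\infty$. Then $E\|X\|_*<\infty$, so its paths have a spectrum. Put

$$\operatorname{mmse}(X)=\inf_\Phi E(X(0)-\Phi)^2,$$

where $\Phi$ is any measurable function of the observation $X(w)\,dw+W(dw)$, $w\in\mathbb R^d$, with $W$ independent of $X$. For $S\subset\mathbb R^{d-1}$, define the cone

$$\Gamma(S)=\{\tau(-y,1):y\in S,\ \tau\ne0\}.$$

Let $X=(X_z)_{z\in Z_0}$ be a family of stationary fields whose laws depend measurably on $z$. We call it *admissible* if:

- $X_z(0)$ belongs to $L_p(dz\otimes P)$;
- for some $B$ and almost every $z$, the spectrum of $X_z$ lies almost surely in $\Gamma(S_z)\cap\{B^{-1}\le|\xi_d|\le B\}$.

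Set

$$\mathcal I(X)=\int_{Z_0}\operatorname{mmse}(X_z)\,dz,\qquad N(X)=\big\|\,a^{-s}\|\Psi_aX_z(0)\|_{L_p(dz\otimes P)}\big\|_{L_q(da/a)}.$$

The first integrand is measurable, because the posterior law of $X_z(0)$ can be chosen jointly measurable in $z$ and the observation. The constant is

$$K=\sup\{\mathcal I(X):X\text{ admissible},\ N(X)\le1\}.\tag{4.1}$$

The substitution $X_z(w)\mapsto\lambda^{d/2}X_z(\lambda w)$ preserves admissibility and the law of white noise. It multiplies $\mathcal I$ by $\lambda^d$ and $N$ by $\lambda^{s+d/2}$. Hence, for $A>0$,

$$N(X)\le A\quad\Longrightarrow\quad\mathcal I(X)\le KA^{2d/(2s+d)}.\tag{4.2}$$

4.2. *The theorem.*

THEOREM 4.1. *Assume (1.2), let $C>0$, and put $r_\varepsilon^2=C^{2d/(2s+d)}\varepsilon^{4s/(2s+d)}$. Then $0<K<\infty$, and the following hold.*

(i) $\liminf_{\varepsilon\to0}r_\varepsilon^{-2}\mathcal M_\varepsilon(\Omega,C)\ge K$.

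(ii) *The estimator $\hat f^*$, which does not depend on $s,p,q,C,\psi$, satisfies*

$$\limsup_{\varepsilon\to0}\ r_\varepsilon^{-2}\sup_{f\in\mathcal F(\Omega,C)}E\|\hat f^*-f\|_2^2\le K.$$

*In particular, $\mathcal M_\varepsilon(\Omega,C)=(K+o(1))r_\varepsilon^2$.*

Finiteness of $K$ will follow from (i): by (3.1) and Lemma 3.1, the candidate with $L=1$, $F=0$ and $Ch^s=r$ has maximal risk $O(r_\varepsilon^2)$.

For positivity, choose a nonempty open set of $z$ on which $S_z$ contains a fixed ball $S$. Choose a real Schwartz function $\phi\ne0$ with compact spectrum in $\Gamma(S)$. On the open set take

$$X_z=\sum_{i\in\mathbb Z^d}\epsilon_i\,\phi(\cdot-i-w_0),$$

with independent random signs $\epsilon_i$ and $w_0$ uniform on $[0,1]^d$. Elsewhere take $X_z=0$. These fields are bounded, so $N(X)<\infty$ by (A.1) and (A.2). The sign $\epsilon_i$ has positive posterior variance even when $w_0$ and all other signs are known. Thus $\mathcal I(X)>0$, and (4.2) gives $K>0$.

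4.3. *Lower bounds.* Fix an admissible $X$ with $N(X)\le1$, and fix $0<\delta<1$. Put $h=(\varepsilon/C)^{2/(2s+d)}$, so that $r=Ch^s=r_\varepsilon$.

Let $Q_i$ be the cubes of a grid of side $\sqrt h$ whose closures lie in $Z_0$, and let $z_i$ be their centers. Independently for each $i$, draw $z_i'$ uniformly from $Q_i$, and then draw $X_i$ from the law of $X_{z_i'}$. Each $X_i$ is stationary, and for measurable $\Phi\ge0$,

$$\sum_i|Q_i|\,E\Phi(X_i)\le\int_{Z_0}E\Phi(X_z)\,dz.\tag{4.3}$$

Take $\chi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\chi\le1$ and $|\{\chi=1\}|\ge1-\delta$. Our prior in the Radon domain is the law of

$$g(z)=r\sum_i\chi_i(z)\,X_i\big((z-z_i)/h\big),\qquad\chi_i(z)=\chi\big((z-z_i)/\sqrt h\big).$$

LEMMA 4.2. *There is a random function $f$ such that, with probability tending to one,*

$$f\in\mathcal F\big((1+\delta)\Omega,(1+\delta)C\big)\qquad\text{and}\qquad\|Tf-g\|_2\le h\varepsilon.$$

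PROOF. Choose $m$ as in (2.1), equal to $1$ near $\{B^{-1}\le|\tau|\le B\}$, and put $g'=m(hD)g$. By (4.3), $\sum_iE\|X_i\|_*\le ch^{-d/2}$. Lemma 2.2(ii) therefore gives $\|g'-g\|_2=O_P(h^n)$ for every $n$.

*Support.* A point in the spectrum of $X_i$ has the form $\xi=\tau(-J(v_i')x',1)$, with $x'\in\Omega\cap H_{z_i'}$. The identity

$$\tau'J(x-x')=(\tau'Jx-\tau Jx')+(\tau-\tau')Jx'$$

shows that $\rho(x,z_i',\xi)\ge c|x-x'|$. If $x\notin(1+\delta/2)\Omega$, this is at least $c(1+|x|)$. Replacing $z_i'$ by $z_i$ changes $\rho$ by $O(\sqrt h(1+|x|))$, so Lemma 2.2(i) applies at all such $x$.

Let $\vartheta$ be smooth, equal to $1$ on $(1+\delta/2)\Omega$ and supported in $(1+\delta)\Omega$. Put $f=\vartheta\,T^*g'$. Then every Schwartz seminorm of $f-T^*g'$ is $O_P(h^n)$, for every $n$.

The same is true of its $L_2$ norm and its ridge norm. Indeed, for a Schwartz function $\phi$, Taylor's formula and Young's inequality, applied to the Radon transform, bound $\|\mathcal R_\phi(a,\cdot,\cdot)\|_p$ by $a^{1/2}\min(a^{n_0},1)$ times a Schwartz seminorm. It remains to prove $N(g')\le C(1+o_P(1))$.

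*Norm at one scale.* We have $N(g')=C\|A_h\|_{L_q(da/a)}$ and $N(X)=\|A_0\|_{L_q(da/a)}$, where

$$A_h(a)=r^{-1}a^{-s}\|\Psi_{ah}g'\|_p,\qquad A_0(a)=a^{-s}\|\Psi_aX_z(0)\|_{L_p(dz\otimes P)}.$$

Fix $a$, let $k$ be the Schwartz kernel of $\Psi_am(D)$, and let $e_d$ be the last coordinate vector. Then

$$r^{-1}\Psi_{ah}g'(z)=\sum_i\int k(t)\,\chi_i(z-hte_d)\,X_i\Big(\frac{z-z_i}h-te_d\Big)dt.$$

For given $z$ and $t$, the difference $\chi_i(z-hte_d)-\chi_i(z)$ is $O(\sqrt h|t|)$, and it is nonzero for at most two indices $i$. For given $i$ and $t$, it is supported on a set of measure at most $2|Q_i|$. By Minkowski's inequality, stationarity and (4.3), the last display thus differs from

$$\sum_i\chi_i(z)\,(\Psi_aX_i)\big((z-z_i)/h\big)\tag{4.4}$$

by $O(\sqrt h)$ in $L_p(dz\otimes P)$.

If $p=\infty$, then (4.4) is almost surely bounded by $a^sA_0(a)$. If $p<\infty$, the $p$th power of its norm is at most $\sum_i\int_{Q_i}|\Psi_aX_i((z-z_i)/h)|^p\,dz$. Truncate the integrands at a level $\Lambda$. The truncated sum has mean at most $(a^sA_0(a))^p$ and variance at most $\Lambda^2\sum|Q_i|^2\to0$. By (4.3), the mean of the remainder tends to zero as $\Lambda\to\infty$, uniformly in $h$. In both cases,

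$$A_h(a)\le A_0(a)+o_P(1).$$

*All scales.* By (4.3), $r^{-1}\|g\|_p=O_P(1)$. By (A.1) and (A.2),

$$A_h(a)\le ca^{-s}\omega(a)\,r^{-1}\|g\|_p,$$

where $a^{-s}\omega(a)$ decays like a power at $0$ and at $\infty$. Since $\hat\varphi(\pm a\tau)m(\tau)$ is smooth in $(a,\tau)$, (A.1) also shows that $A_h$ is Lipschitz on compact subsets of $(0,\infty)$, with constant $O_P(1)$. For the same reason $A_0$ is continuous. Hence $(A_h-A_0)_+\to0$ in $L_q(da/a)$ in probability. □

PROOF OF THEOREM 4.1(i). The fields may have infinite variance, so we work with a bounded loss. Define $\operatorname{mmse}_\Lambda$ by replacing the squared error by its minimum with $\Lambda$.

For every probability law $\pi$ on $\mathbb R$,

$$\inf_y\int\min\{(x-y)^2,\Lambda\}\,\pi(dx)\ \uparrow\ \inf_y\int(x-y)^2\,\pi(dx)\qquad(\Lambda\to\infty).$$

Indeed, if the left side stays bounded, so do its near-minimizers, and Fatou's lemma applies. Taking $\pi$ to be the posterior shows that $\operatorname{mmse}_\Lambda\uparrow\operatorname{mmse}$.

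Suppose that $g(z)\,dz+\varepsilon W(dz)$ is observed on $Z$, and put

$$\mathcal L(\hat g,g)=\int_{Z_0}\min\{r^{-2}(\hat g-g)^2,\Lambda\}\,dz.$$

After rescaling, the data on $Q_i$ are $\chi(\sqrt hw)X_i(w)\,dw+W(dw)$, and the other data are independent of these and of $X_i$. The data on $Q_i$ can be simulated from $X_i(w)\,dw+W(dw)$: multiply by $\chi$ and add independent noise of intensity $1-\chi^2$. Revealing $z_i'$ can only lower the Bayes risk. So, by stationarity, at each $z$ with $\chi_i(z)=1$ the expected integrand is at least $|Q_i|^{-1}\int_{Q_i}\operatorname{mmse}_\Lambda(X_{z'})\,dz'$. Uniformly in $\hat g$,

$$E\mathcal L(\hat g,g)\ge(1-\delta)\int_{Z_0}\operatorname{mmse}_\Lambda(X_z)\,dz-o(1).\tag{4.5}$$

Applying $T^*$ to the data gives $T^*g$ in white noise of level $\varepsilon$. Feed this, restricted to $(1+\delta)\Omega$, to any estimator $\hat f$, and take $\hat g=T\hat f$. On the event of Lemma 4.2, replacing $g$ by $Tf$ changes the law of the data by at most $h$ in total variation, and changes $\mathcal L$ by $o(1)$. Since $\mathcal L$ is bounded,

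$$E\mathcal L(\hat g,g)\le r^{-2}\sup_{\mathcal F((1+\delta)\Omega,(1+\delta)C)}E\|\hat f-f\|_2^2+o(1).$$

Combine this with (4.5), let $\Lambda\to\infty$, and take the supremum over $X$. We get

$$\liminf r_\varepsilon^{-2}\mathcal M_\varepsilon\big((1+\delta)\Omega,(1+\delta)C\big)\ge(1-\delta)K.$$

The isometry $f\mapsto\lambda^{d/2}f(\lambda\,\cdot)$ multiplies the ridge norm by $\lambda^{s+1/2-1/p}$. So the last minimax risk equals $\mathcal M_\varepsilon(\Omega,(1+\delta)^{s+3/2-1/p}C)$. Since $C$ and $\delta$ are arbitrary, (i) follows. □

4.4. *Upper bounds.* We now show that every sequence of estimands generates an admissible family, whose Bayes rule is approximated by a candidate.

PROPOSITION 4.3. *Let $\varepsilon\to0$ along a sequence, with $Ch^s/r\to1$ and $f=f_\varepsilon\in\mathcal F(\Omega,C)$. For each $\delta>0$ there are $L$, a function $F$ in the list, and a subsequence along which*

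$$\limsup r^{-2}E\|\hat f_{h,L,F}-f\|_2^2\le K+\delta.$$

PROOF. Fix $L$; constants may depend on it. Write $U=G+\zeta$, where $G=r^{-1}m_L(hD)Tf$. By Lemma 2.1,

$$\|f\|_1\le c,\qquad\|G\|_p\le c,\qquad\limsup h^sN(G)\le1+c_0/L.\tag{4.6}$$

Take a smooth $\chi$ with values in $[0,1]$, supported in the unit ball and equal to $1$ near $0$. For $z\in Z_0$ at distance more than $\sqrt h$ from $\partial Z_0$, define

$$X_{h,z}(w)=\chi(\sqrt hw)\,G(z+hw).$$

For other $z$, put $X_{h,z}=0$. We regard $z$ as uniformly distributed on $Z_0$. By (4.6),

$$\sup_{h,w}\int_{Z_0}|X_{h,z}(w)|\,dz<\infty.\tag{4.7}$$

*Step 1: a stationary limit.* For $\vartheta\in C_c^\infty(V)$, the Fourier transform of $\vartheta G$ in all $d$ variables, at $(\xi',\tau)$, is

$$r^{-1}|\tau/2\pi|^{(d-1)/2}m_L(h\tau)\int_\Omega f(x)\int\vartheta(v)\,e^{-i(\tau u(v)\cdot x+\xi'\cdot v)}\,dv\,dx.$$

It vanishes for $|\tau|>4^L/h$. If $B$ is large and $|\xi'|\ge B/h$, integration by parts in $v$ shows that it is $O(|\xi'|^{-n})$ for every $n$. Take a Schwartz function $\phi$ with $\hat\phi=1$ on a sufficiently large ball. Then $\vartheta G-h^{-d}\phi(\cdot/h)*(\vartheta G)$ tends to zero uniformly, with all its derivatives. Hence

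$$\|h^{|\alpha|}\partial^\alpha(\vartheta G)\|_{L_1(Z_0)}\le c_\alpha\qquad\text{for every }\alpha.$$

On a ball, the Sobolev space $W_1^{d+1}$ embeds compactly in the continuous functions. Exhaust $Z_0$ by compact sets and apply Markov's inequality. This shows that the laws of $(z,X_{h,z})$ are tight in $Z_0\times C(\mathbb R^d)$, with the topology of locally uniform convergence. Pass to a convergent subsequence, and disintegrate the limit as $(z,X_z)$.

Locally, a fixed translation $w_0$ of $X_{h,z}$ amounts to the translation $hw_0$ of $z$. The limit law is thus invariant under translations of the field, so $X_z$ is stationary for almost every $z$. By Fatou's lemma, $X_z(0)\in L_p(dz\otimes P)$. Moreover, for every finite complex measure $\mu$,

$$\Big(z,\int X_{h,z}\,d\mu\Big)\longrightarrow\Big(z,\int X_z\,d\mu\Big)\quad\text{in law}.\tag{4.8}$$

This is immediate for compactly supported $\mu$, and (4.7) controls the tails.

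*Step 2: the spectrum.* Let

$$\Sigma_z=\{\tau(-y,1):y\in S_z,\ \tau\in\operatorname{supp}m_L\}.$$

This set is compact and symmetric. Given $\phi$ with $\hat\phi\in C_c^\infty$, the set $O_\phi=\{z:\Sigma_z\cap\operatorname{supp}\hat\phi=\emptyset\}$ is open. For $z\in O_\phi$, the function $\rho(\cdot,z,\cdot)$ associated with $m_L$ has no zero on the compact set $\Omega\times\operatorname{supp}\hat\phi$. Apply Lemma 2.2(i) with $X=\phi$ and $z_0=z$:

$$\int X_{h,z}\,\phi\,dw=h^{-d}r^{-1}\int_\Omega f\cdot T^*m_L(hD)e\,dx\longrightarrow0.$$

By (4.8), $\int X_z\phi=0$ almost surely on $\{z\in O_\phi\}$. Let $\hat\phi$ run through countable dense sets of test functions supported in rational balls. It follows that $X_z$ has spectrum in $\Sigma_z$, so the family $X=(X_z)$ is admissible.

*Step 3: the norm.* Take $m$ as in (2.1), equal to $1$ near $\operatorname{supp}m_L$. Let $\mu$ be the $\mathbb R^2$-valued measure on the last axis that represents $X\mapsto\Psi_am(D)X(0)$. Its density is a Schwartz function, so (4.6) gives $\int X_{h,z}\,d\mu-\Psi_{ah}G(z)\to0$ in measure. By (4.8),

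$$\|\Psi_aX_z(0)\|_{L_p(dz\otimes P)}\le\liminf\|\Psi_{ah}G\|_p.$$

Fatou's lemma in $a$ and (4.6) yield $N(X)\le1+c_0/L$. Then (4.2) gives

$$\mathcal I(X)\le(1+c_0/L)^2K.\tag{4.9}$$

*Step 4: the noise.* With $k=k_{m_L}$,

$$\zeta(z)=h^{-1/2}\int_\Omega k\big((b-u(v)\cdot x)/h\big)\,W(dx).$$

Its variance is bounded, and $\int_{Z\setminus Z_0}E\zeta^2\,dz\to0$.

Suppose $z_h=(v_h,b_h)\to z\in Z_0$, where $H_z$ is not a supporting hyperplane of $\Omega$. This excludes only a null set of $z$. Substitute $y=J(v_h)x$ and $t=(b_h-u(v_h)\cdot x)/h$, so that $dx=h\,dy\,dt$. At the point $z_h+hw$, the argument of $k$ becomes $t+w\cdot(-y,1)+O(h)$. Dominated convergence and Plancherel's formula give

$$\begin{aligned}E\,\zeta(z_h+hw)\zeta(z_h+h\tilde w)\longrightarrow{}&\int_{S_z}\!\int k\big(t+w\cdot(-y,1)\big)\,k\big(t+\tilde w\cdot(-y,1)\big)\,dt\,dy\\={}&(2\pi)^{-d}\int_{\Gamma(S_z)}m_L(\xi_d)^2e^{i\xi\cdot(w-\tilde w)}\,d\xi.\end{aligned}$$

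Let $\zeta_z$ be a continuous centered Gaussian field with this covariance, independent of $X_z$ given $z$.

For fixed $F$, consider the functions

$$(z,x)\mapsto E\big\{\zeta(z)+F\big(z,(x_i+\zeta(z+hw_i))_{i\le M}\big)\big\}^2.$$

They are uniformly bounded. Along any sequence $(z_h,x_h)\to(z,x)$ with $z$ as above, they converge to the corresponding expression for $\zeta_z$. Evaluate them at $x_i=G(z+hw_i)$ and use the extended continuous mapping theorem. It follows that the mean squared error of the middle term of (3.2), divided by $r^2$, converges to

$$\int_{Z_0}E\big\{\zeta_z(0)+F\big(z,((X_z+\zeta_z)(w_i))_{i\le M}\big)\big\}^2\,dz.\tag{4.10}$$

*Step 5: the choice of $F$.* By martingale convergence and the density of our list, the term $F(\cdots)$ can approximate $-E[\zeta_z(0)\mid z,X_z+\zeta_z]$ in $L_2$. So the infimum of (4.10) over the list is the least integrated error in estimating $\zeta_z(0)$ from $X_z+\zeta_z$. This is also the least error in estimating $X_z(0)$, because the sum of the two is observed.

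The spectral density of $\zeta_z$ is at most that of white noise. Adding an independent Gaussian field with the complementary density turns $X_z+\zeta_z$ into the observation that defines $\operatorname{mmse}(X_z)$. The infimum of (4.10) is therefore at most $\mathcal I(X)$.

By (4.9), Lemma 3.1 and the unitarity of $T$, some $F$ satisfies

$$\limsup r^{-1}\big(E\|\hat f_{h,L,F}-f\|_2^2\big)^{1/2}\le\big((1+c_0/L)^2K+1/L\big)^{1/2}+\delta_L$$

along the subsequence. For large $L$, the right side is below $\sqrt{K+\delta}$. □

4.5. *Adaptation.* To prove Theorem 4.1(ii), choose $\varepsilon\to0$ and $f_\varepsilon\in\mathcal F(\Omega,C)$ along which the normalized risk of $\hat f^*$ tends to the upper limit in question. Put $1/h=\lceil(C/\varepsilon_1)^{2/(2s+d)}\rceil$. Apply Proposition 4.3 at the noise level $\varepsilon_1\sim\varepsilon$.

Since $2s+d>2$, the resulting triple $(h,L,F)$ is eventually among those in (3.3). Also $\varepsilon^2\log^4(1/\varepsilon)=o(r_\varepsilon^2)$. So the upper limit is at most $K+\delta$ for every $\delta>0$. This completes the proof of Theorem 4.1. □

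**5. The shape of the domain.** In this section $p=q$. Put

$$\theta=\frac{2d}{p(2s+d)}\in[0,1),\qquad\nu=\frac{s}{s+d/2-d/p}.$$

For a single stationary field, let $N_0(X)=\|a^{-s}\Psi_aX(0)\|_{L_p(da/a\otimes P)}$. For a convex body $S\subset\mathbb R^{d-1}$, let $\kappa(S)$ be the supremum of $\operatorname{mmse}(X)$ over stationary fields with $X(0)\in L_p$, $N_0(X)\le1$, and spectrum in a nonrandom compact subset of $\Gamma(S)$. Define

$$\kappa_0(S)=|S|^{-2s/(2s+d)}\kappa(S).$$

We write $dH=dz$ for the invariant measure on hyperplanes.

THEOREM 5.1. *The quantity $\kappa_0(S)$ is affine invariant and lies between two positive constants independent of $S$. Moreover,*

$$K=\Big(\int\kappa_0(\Omega\cap H)^{1/(1-\theta)}\,|\Omega\cap H|^\nu\,dH\Big)^{1-\theta},\tag{5.1}$$

*where $H$ runs over the hyperplanes meeting the interior of $\Omega$. If $d=2$, or if $\Omega$ is an ellipsoid, then $K=\kappa_0\,(\int|\Omega\cap H|^\nu dH)^{1-\theta}$, with $\kappa_0$ depending only on $d,s,p,\psi$.*

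PROOF. For an invertible matrix $A$, the substitution

$$X(w',w_d)\mapsto|\det A|^{1/2}X(A^{T}w',\,w_d-y_0\cdot w')$$

carries spectra in $\Gamma(S)$ to spectra in $\Gamma(AS+y_0)$. It preserves white noise and commutes with $\Psi_a$. It multiplies $\operatorname{mmse}$ by $|\det A|$ and $N_0$ by $|\det A|^{1/2}$. Together with the dilation used for (4.2), this gives

$$\kappa(AS+y_0)=|\det A|^{2s/(2s+d)}\kappa(S).$$

Also $\kappa$ increases with $S$. By John's ellipsoid theorem, all values of $\kappa_0$ are therefore comparable. They are positive by the example in Section 4.2. They are finite, since otherwise placing fields on the open set used in that example would give $K=\infty$. Monotonicity and scaling also make $\kappa$ continuous in $S$.

Since $p=q$, we have $N(X)=\|N_0(X_z)\|_{L_p(dz)}$. Dilation gives $\operatorname{mmse}(X_z)\le\kappa(S_z)N_0(X_z)^{2d/(2s+d)}$, and $X_z=0$ when $H_z$ misses $\Omega$. By Hölder's inequality,

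$$K\le\|\kappa(S_z)\|_{L_{1/(1-\theta)}(dz)}.$$

For the converse, take a compact set of $z$ whose hyperplanes meet the interior of $\Omega$. The section $S_z$ varies continuously there. So the set splits into finitely many Borel pieces, on the $i$th of which $S_z$ contains a fixed body $S^i$ and $\kappa(S_z)\le(1+\delta)\kappa(S^i)$. On that piece use a nearly extremal field for $\kappa(S^i)$. Dilate these finitely many fields so that their norms are the optimal ones in Hölder's inequality. The resulting family is admissible. Letting $\delta\to0$ and enlarging the compact set proves equality.

Finally, $2s/((2s+d)(1-\theta))=\nu$, which gives (5.1). Any two intervals are affinely equivalent, and so are any two ellipsoids. □

COROLLARY 5.2. *Let $d=2$ and $p=q<2$. Among convex bodies of given area, the disc maximizes $K$ if $s>3(1/p-1/2)$ and minimizes $K$ if $s<3(1/p-1/2)$. If $s=3(1/p-1/2)$, then $K=\kappa_0(3|\Omega|^2)^{1-\theta}$ for every $\Omega$.*

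PROOF. Here $\nu>1$, and the chord formula [Santaló (1976), Chapter 4] reads

$$\int|\Omega\cap H|^\nu\,dH=\frac{\nu(\nu-1)}2\int_\Omega\int_\Omega|x-y|^{\nu-3}\,dx\,dy.$$

The three cases are $\nu<3$, $\nu>3$ and $\nu=3$. In the first, apply the Riesz rearrangement inequality to $|x|^{\nu-3}$. In the second, apply it to $(\Lambda-|x|^{\nu-3})_+$ with $\Lambda$ large. The third is immediate. □

The borderline case contains $R^{3/2}_{1,1}$, the space that Candès (2003) associates with jumps across lines.

REMARK. For $p=q=2$, Gaussian fields are extremal in (4.1), because the error of the Wiener filter depends only on second moments. The optimal spectral density is proportional to $((\tau_0/|\xi_d|)^s-1)_+$ on the cone, for a constant $\tau_0$. This recovers Pinsker's constant:

$$K=\frac1d\Big(\frac{s\,|\Omega|\,|\mathbb S^{d-1}|}{(2\pi)^d(s+d)}\Big)^{2s/(2s+d)}\Big(\frac{2s+d}{c_\psi}\Big)^{d/(2s+d)},\qquad c_\psi=2\int_0^\infty|\hat\varphi(a)|^2\frac{da}{a^{2s+1}}.$$

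**6. Discrete data.** Let $d=2$, and divide the unit square $\Omega$ into $n^2$ equal square pixels. We observe the average of $f$ over each pixel, with independent $N(0,\sigma^2)$ errors and $\sigma$ known. The loss is the mean squared error per pixel. Equivalently, it is $\|\hat f-\Pi f\|_2^2$, where $\Pi$ is the orthogonal projection of $L_2(\Omega)$ onto functions constant on pixels. This is the model of Candès (2003), Section 8.2.

THEOREM 6.1. *Under (1.2), the minimax risk over $\mathcal F(\Omega,C)$ in the pixel model is*

$$(K+o(1))\,C^{2/(s+1)}(\sigma/n)^{2s/(s+1)}.$$

*It is attained by an estimator that does not depend on $s,p,q,C,\psi$.*

Put $\varepsilon=\sigma/n$ and $h=(\varepsilon/C)^{1/(s+1)}$, so that $r_\varepsilon=\varepsilon/h=Ch^s$. For small $s'$, the bound on $(1-\Pi)f$ supplied by Lemma 2.1 is much larger than $r_\varepsilon$, so we cannot simply discard this term. We show that it has a short description.

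Take $m$ as in (2.1), with $0\le m\le1$ and $m=1$ on $\operatorname{supp}\beta$. The ridgelets

$$\phi_{j,z}(x)=2^{j/2}k_m\big(2^j(b-u(v)\cdot x)\big),\qquad j\ge0,$$

are bounded in $L_2(\Omega)$. They are Lipschitz in $z$ with constant $c2^j$, and they decay rapidly as $|b|\to\infty$. Hence the set $\{t\phi_{j,z}:|t|\le1,\ 0\le j\le\log^2n,\ z\in Z\}$ has an $n^{-4}$-net $\mathcal D$ with $\log\#\mathcal D\le c\log^2n$. For $0\le k\le n^2$, let $\mathcal E_k$ be the image under $1-\Pi$ of the sums of $k$ elements of $\mathcal D$.

LEMMA 6.2. *There is $\eta\in(0,1)$ such that, for large $n$ and every $f\in\mathcal F(\Omega,C)$, some $k\le h^{-2+\eta}$ and $e\in\mathcal E_k$ satisfy $\|(1-\Pi)f-e\|_2\le h^{s+\eta}$.*

PROOF. Write $f=\sum_jT^*g_j$ with $g=Tf$. Fix $0<\gamma<\min(s',1)$, and choose $j_0$ with $2^{j_0}\asymp h^{-1-\gamma}$. By Lemma 2.1(iii), the sum over $j\le j_0$ has gradient of $L_2$ norm at most $c2^{j_0(1-\gamma)}$. By Poincaré's inequality on the pixels, its image under $1-\Pi$ has norm at most $cn^{-1}h^{-1+\gamma^2}\le ch^{s+\gamma^2}$. If $p\ge2$, the remaining levels have total norm at most $ch^{s+s\gamma}$, and $k=0$ suffices.

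Let $p<2$. Put $\alpha=1/p-1/2$, so that $s'=s-2\alpha$, and put $\Delta=h^{s+\gamma s'/2}$. The levels with $2^{-js'}\le\Delta$ have total norm at most $c\Delta$. There remain $O(\log n)$ levels $j>j_0$, all below $\log^2n$. For each of them,

$$T^*g_j=T^*m(2^{-j}D)g_j=2^j\int g_j(z)\,\phi_{j,z}\,dz.$$

If $g_j\neq0$, split it according to whether $|g_j|\le y$, where $y^{2-p}\|g_j\|_p^p=\Delta^2$. The small part contributes at most $\Delta$ in $L_2$. The large part contributes a mixture of the $\pm\phi_{j,z}$ with total mass at most $\mu_j=2^j\Delta^2/y$. We have

$$\mu_j^2/\Delta^2=4^j(\|g_j\|_p/\Delta)^{1/\alpha}\le c\,(2^{-js'}/\Delta)^{1/\alpha}\le c\,h^{-2+\gamma s'/(2\alpha)}.$$

Draw $k_j=\lceil\mu_j^2/\Delta^2\rceil$ independent terms from the mixture and average them, as in Maurey's argument [Pisier (1981)]. The mean squared error is at most $c\mu_j^2/k_j\le c\Delta^2$. The coefficients have modulus at most $\mu_j/k_j\le\Delta\le1$. Fix a realization with error at most $c\Delta$, sum over $j$, and move each term to $\mathcal D$. The last step costs at most $n^{-2}$. Any sufficiently small $\eta$ now works. □

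PROOF OF THEOREM 6.1. Give the elements of $\mathcal E_k$ the weight $\lambda=c(k+1)\log^2n$, with $c$ large.

For the lower bound, start from the model (1.1). The pixel data are $\Pi Y$. Since $\langle e,f\rangle=\langle e,(1-\Pi)f\rangle$ for $e\in\mathcal E_k$, Lemmas 3.2 and 6.2 provide an estimator of $(1-\Pi)f$ with maximal risk $o(r_\varepsilon^2)$. Add it to any estimator of $\Pi f$ based on the pixels. This shows that $\mathcal M_\varepsilon(\Omega,C)$ is at most the pixel minimax risk plus $o(r_\varepsilon^2)$, and Theorem 4.1(i) applies.

For the upper bound, add independent noise to the pixel data to form $Y(dx)=\Pi f\,dx+\varepsilon W(dx)$. Split it as in Section 3.3. Using $Y^{(2)}$ and the weights above, select among the candidates

$$\Pi\hat f_{h',L,F}(Y^{(1)}+e\,dx),\qquad e\in\textstyle\bigcup_k\mathcal E_k,$$

where $(h',L,F)$ ranges as in (3.3).

For the $e$ of Lemma 6.2, the input differs from an observation of $f$ in white noise by a shift of norm at most $h^{s+\eta}$. By (3.2), each candidate is Lipschitz with respect to such shifts, with constant at most $c_F+\log^2(1/\varepsilon)$. For fixed $F$, the shift therefore changes it by $o(r_\varepsilon)$. The penalty in Lemma 3.2 is $O(\varepsilon^2h^{-2+\eta}\log^5n)=o(r_\varepsilon^2)$. Since $\Pi$ is a contraction, Proposition 4.3 and the argument of Section 4.5 complete the proof. □

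**7. Discussion.** The support condition $x\in\Omega$ becomes, in the Radon domain, a local restriction on frequencies that changes from one hyperplane to another. This is why the constant involves the sections of $\Omega$. In (5.1), the exponent $\nu$ equals $1$ only for $p=2$, where the integral of the section volumes reduces to a multiple of $|\Omega|$.

The results have limits. We have a closed form for $\kappa_0$ only when $p=2$; otherwise the constant is characterized variationally, as is the sharp risk for general Besov bodies. The compactness argument gives no rate for the $o(1)$ term. The estimator searches a large family of rules and is not proposed as a practical algorithm.

## APPENDIX

If $\mu$ is supported in $\{\lambda/4\le|\tau|\le4\lambda\}$, then rescaling and the inequality $\|\check\mu\|_1\le c\|\mu\|_{H^1}$ give

$$\|\check\mu\|_1\le c\sup_\tau\big(|\mu(\tau)|+|\tau\mu'(\tau)|\big).\tag{A.1}$$

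This bounds the norm of $\mu(D)$ on every $L_p$. The assumptions on $\psi$ give

$$|\hat\varphi(\tau)|+|\tau\hat\varphi'(\tau)|\le c\,\omega(|\tau|),\qquad\omega(a):=\min(a,1/a)^{n_0-(d-1)/2},\tag{A.2}$$

and the exponent exceeds $s$.

PROOF OF LEMMA 2.1. (i) By (A.1) and (A.2),

$$a^{-s}\|\Psi_ag\|_p\le c\sum_j(a2^j)^{-s}\omega(a2^j)\,2^{js}\|g_j\|_p.\tag{A.3}$$

Young's inequality gives the upper bound on $N(g)$.

Conversely, $\hat\varphi$ has no zero on $I\cup(-I)$ for some open interval $I\subset(0,\infty)$. Split $\beta$ into finitely many smooth pieces $\beta_i$, with supports so short that $a\operatorname{supp}\beta_i\subset I\cup(-I)$ for all $a$ in a nondegenerate compact interval $I_i$. Applying (A.1) to $\beta_i(2^{-j}\tau)/\hat\varphi(a\tau)$ gives

$$\|\beta_i(2^{-j}D)g\|_p\le c\|\Psi_ag\|_p,\qquad a\in2^{-j}I_i.$$

Take $L_q$ norms over these intervals and then the $\ell_q$ norm in $j$. This half of the argument also applies to $g=Tf$ with $f\in L_1$.

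(ii) Write

$$\Psi_am_L(hD)g=m_L(h/a)\Psi_ag+\Psi_a\big[m_L(hD)-m_L(h/a)\big]g.$$

The first term contributes at most $N(g)$. For $|\tau|\asymp2^j$, the multiplier $\mu$ in brackets satisfies $|\mu|+|\tau\mu'|\le cL^{-1}(1+|\log(a2^j)|)$. So the second term obeys (A.3) with this extra factor, and it contributes at most $c_0N(g)/L$.

(iii) We first show that, for integrable $f$ supported in $\Omega$ and $j\ge0$,

$$\|g_j\|_2\le c2^{-js'}\big(\|f\|_{R^s_{p,q}}+\|f\|_1\big).\tag{A.4}$$

For $p\ge2$, use (i) and Hölder's inequality on $Z_0$. Outside $Z_0$, (2.1) bounds the $L_2$ norm by $c_n2^{-jn}\|f\|_1$ for every $n$.

For $p<2$, let $f_j=T^*g_j$. This is the usual Littlewood–Paley piece of $f$, so it belongs to $L_2$, and its $L_1$ norm on $\{|x|>R\}$ is at most $c_n2^{-jn}\|f\|_1$. Write $g_j=m(2^{-j}D)Tf_j$, with $m=1$ on $\operatorname{supp}\beta$. Then (2.1) and the Cauchy–Schwarz inequality give

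$$\|g_j\|_\infty\le c2^{jd/2}\big(\|g_j\|_2+2^{-js'}\|f\|_1\big).$$

If $\|g_j\|_2\le2^{-js'}\|f\|_1$, then (A.4) holds. Otherwise, $\|g_j\|_2^2\le\|g_j\|_p^p\|g_j\|_\infty^{2-p}$ yields $\|g_j\|_2\le c2^{jd(1/p-1/2)}\|g_j\|_p$, and (A.4) follows from (i).

Thus $\|f\|_{H^\gamma}\le c(\|f\|_{R^s_{p,q}}+\|f\|_1)$ for $\gamma<s'$. It remains to show $\|f\|_1\le c\|f\|_{R^s_{p,q}}$. If this failed, there would be functions supported in $\Omega$ with unit $L_1$ norm and ridge norm tending to zero. By Rellich's theorem, a subsequence would converge in $L_2$. The limit would have unit $L_1$ norm and, by Fatou's lemma, ridge norm zero. This contradicts (i). □

PROOF OF LEMMA 2.2. We first reduce to exponentials. Choose a smooth $\vartheta$, equal to $1$ near $\Sigma$ and supported within $\delta/2$ of it, with derivatives bounded in terms of $\delta$. Then $X=\check\vartheta*X$, and integration by parts gives

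$$X(w)=(2\pi)^{-d}\iint\frac{X(w')e^{-i\xi\cdot w'}}{(1+|w'|^2)^d}\,(1-\Delta_\xi)^d\big[\vartheta(\xi)e^{i\xi\cdot w}\big]\,d\xi\,dw'=\sum_{|\gamma|\le2d}w^\gamma\int\mu_\gamma(\xi)e^{i\xi\cdot w}\,d\xi.$$

Here $\operatorname{supp}\mu_\gamma\subset\operatorname{supp}\vartheta$ and $\|\mu_\gamma\|_1\le c\|X\|_*$. With $w=(z-z_0)/h$, the monomials can be absorbed into $\chi$ at the price of a factor $h^{-d}$. Since $n$ is arbitrary, it suffices to treat $X(w)=e^{i\xi\cdot w}$, with $\delta/2$ in place of $\delta$.

(i) Up to a bounded constant and a fixed power of $h$, $\partial^\alpha T^*m(hD)e(x)$ equals

$$\iint e^{i\Phi(\tau,z)/h}\,(\tau u(v))^\alpha\,\hat k_m(\tau)\,\chi\big((z-z_0)/\sqrt h\big)\,d\tau\,dz,\qquad\Phi=\xi\cdot z+\tau(u(v)\cdot x-b).$$

The gradient of $\Phi$ is $\big(u(v)\cdot x-b,\ \xi-\tau(-J(v)x,1)\big)$. Its length is at least $\rho(x,z,\xi)/2$.

For large $|x|$ we always have $\rho(x,z_0,\xi)\ge c|x|$. The hypothesis therefore gives $\rho(x,z_0,\xi)\ge c(1+|x|)$. Since $\rho$ is Lipschitz in $z$ with constant $O(1+|x|)$, this bound persists on the support of the integrand for small $h$. All derivatives of $\Phi$ are $O(1+|x|)$, and each derivative of the amplitude costs at most $ch^{-1/2}$. So each integration by parts along $\nabla\Phi$ gains a factor $c\sqrt h/(1+|x|)$, which proves (i).

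(ii) The Fourier transform of $e$ in $b$ is bounded by $c_n(1+\sqrt h\,|\tau-\xi_d/h|)^{-n}$ for every $n$. The factor $m(h\tau)-1$ vanishes when $|\tau-\xi_d/h|<\delta/(2h)$. Plancherel's formula gives the claim. □
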